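# The Sharp Stability Constant of Well-separated Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically the best constant with which the total variation distance between two spherical Gaussian mixtures controls the distance between their weighted components. For mixtures with at most $K$ components and separation $c$, this constant is $\psi(\sqrt2(c-\sqrt{\log K}))+o(1)$, where $\psi$ is an explicit distribution function. Separation $\sqrt{\log K}+O(1)$ therefore gives parameter bounds that are linear in the total variation distance, with no condition on the weights, the variances or the dimension. Below this window, stability fails even for equal weights and unit variances.

## 1 Introduction

Suppose that two spherical Gaussian mixture models (sGMMs) both fit an unknown distribution to within $\epsilon$ in total variation. How different can their components be, and how much separation forces them to agree?

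Call a mixture $c$-separated if $\|\mu_i-\mu_j\|>c(\sigma_i+\sigma_j)$ for all $i\ne j$. Regev and Vijayaraghavan [2] identified $\sqrt{\log K}$ as the relevant order of $c$ for $K$ balanced components. Zhang and Meilă [1, Theorem 4] gave a stability theorem with explicit constants, which has three limitations.

- It needs $c\ge(2\sqrt2-o(1))\sqrt{\log K}$, and more when the weights are unequal.
- It needs every weight to exceed $2\epsilon$.
- Its bounds do not tend to zero with $\epsilon$. A computable linear bound is left there as an open question.

We remove all three. Let $d_{lab}$ be the total variation distance when the component label is also observed, minimized over relabelings.

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that the following holds for all $K$ and $d$. If $P,P'$ are $c$-separated sGMMs on $\mathbb R^d$ with at most $K$ components and $c\ge\min\{\sqrt{\log K},\sqrt{2d}\}+C_\delta$, then*
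$$TV(P,P')\le d_{lab}(P,P')\le(1+\delta)\,TV(P,P').$$

This follows from our main result, Theorem 4, which also shows that the term $\sqrt{\log K}$ is optimal up to an additive constant and finds the best constant throughout the transition. Section 2 states the results, Section 3 evaluates the constants, and Section 4 discusses earlier work. The proofs are in Appendices A and B.

## 2 Problem Formulation and Main Results

### 2.1 Problem Setup

We write $\varphi,\Phi$ for the standard normal density and distribution function, and we identify measures with their densities.

**Model class.** $\mathcal M_d(K,c)$ is the class of $c$-separated mixtures $P=\sum_i\pi_iP_i$ with at most $K$ components $P_i=N(\mu_i,\sigma_i^2I_d)$. The weights $\pi_i>0$ and the variances are unrestricted.

**Divergence between parameters.** For $P=\sum_i\pi_iP_i$ and $P'=\sum_j\pi_j'P_j'$, put
$$d_{lab}(P,P')=\frac12\min\Big\{\sum_{(i,j)\text{ matched}}\|\pi_iP_i-\pi_j'P_j'\|_1+\sum_{i\text{ unmatched}}\pi_i+\sum_{j\text{ unmatched}}\pi_j'\Big\},$$
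where the minimum is over partial matchings of the components. Equivalently,
$$d_{lab}(P,P')=1-\max\sum_{(i,j)\text{ matched}}\int\min\{\pi_iP_i,\pi_j'P_j'\}.\tag{1}$$

**Goodness of fit.** Fit is measured by $TV(P,P')=\frac12\|P-P'\|_1$. The triangle inequality gives $TV\le d_{lab}$, and stability is the reverse comparison.

**Definition 2.** The *stability constant* $\kappa(K,c)$ is the largest $\kappa$ such that $\kappa\,d_{lab}(P,P')\le TV(P,P')$ for all $d\ge1$ and all $P,P'\in\mathcal M_d(K,c)$.

### 2.2 Preparation: the Limiting Constant

For $Z\sim N(0,1)$, define
$$\psi(s)=\inf_{a\in\mathbb R}\frac{\mathbb E\big[|Z-a|\,\mathbf 1\{Z\le s\}\big]}{\mathbb E|Z-a|}.\tag{2}$$

**Proposition 3.** *The function $\psi$ is continuous and nondecreasing, tends to $1$ at $+\infty$, and satisfies*
$$0<\psi(s)\le\frac{\Phi(s)}{2-\Phi(s)}.\tag{3}$$
*Moreover,*
$$\psi(s)=1-\frac{\Phi(-s)}{2\Phi(x)-1},\qquad\text{where $x>0$ solves }\ \frac{\Phi(x)-1/2}{\varphi(x)}=\frac{\Phi(-s)}{\varphi(s)}.\tag{4}$$

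### 2.3 Main Theorem: Two Good Fits Agree Component by Component

**Theorem 4.** *For every $\delta>0$ there is $N_\delta$ with the following properties.*

*(a) If $\max\{K,c\}\ge N_\delta$, then*
$$\Big|\kappa(K,c)-\psi\big(\sqrt2\,(c-\sqrt{\log K})\big)\Big|\le\delta.$$

*(b) If $c\ge\max\{N_\delta,\sqrt{2d}\}$, then $TV\ge(1-\delta)d_{lab}$ on $\mathcal M_d(K,c)$ for every $K$.*

A bound on $d_{lab}$ controls each parameter separately.

**Corollary 5.** *Let $P,P'\in\mathcal M_d(K,c)$ satisfy $TV(P,P')\le2\epsilon$, and put $\Delta=2\epsilon/\kappa(K,c)$. There is a matching in which every component of weight greater than $\Delta$ is matched. If $\pi_i>\Delta$, $P_i$ is matched to $P_j'$, and $\tau_i=\Delta/\pi_i$, then $TV(P_i,P_j')\le\tau_i$ and*
$$|\pi_i-\pi_j'|\le\Delta,\qquad\frac{\|\mu_i-\mu_j'\|}{\sigma_i+\sigma_j'}\le\Phi^{-1}\Big(\frac{1+\tau_i}2\Big),\qquad\Big|\log\frac{\sigma_i}{\sigma_j'}\Big|\le\sqrt{\frac{18}d}\,\frac{\tau_i}{\sqrt{1-\tau_i^2}}.$$
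*In particular, if all weights exceed $\Delta$, the mixtures have equally many components.*

Three remarks follow. First, the guarantee for a component depends only on its own weight, so light components do not spoil the bounds for heavy ones.

Second, the examples that attain $\psi$ have unit variances, asymptotically equal weights and arbitrarily small $TV$. Balance or small-$\epsilon$ assumptions therefore cannot improve part (a). If $c-\sqrt{\log K}\to-\infty$, there are even equal-weight mixtures with $TV\to0$ and $d_{lab}\to1$ (Appendix A.6).

Third, we have not computed $N_\delta$, and our proof would give a very large value. For moderate $K$ and $c$ there is a fully explicit local bound.

**Proposition 6.** *Let $P,P'$ be sGMMs with $K$ components each, with $P$ $c$-separated. Suppose $\|\mu_i-\mu_i'\|\le a\sigma_i$ and $\sigma_i'\le b\sigma_i$ for all $i$, where $0\le a\le c$ and $b\ge1$. Then*
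$$TV(P,P')\ge\Big(1-18\sqrt{(K-1)\,\Phi\big(-(c-a)/b\big)}\Big)\,d_{lab}(P,P').$$

The theorem of [1] supplies these hypotheses, with $a=c^*\eta^*$ and $b=\eta^*$ in its notation. Whenever the factor above is positive, the two results together give a computable linear bound.

### 2.4 Proof Sketch of Theorem 4

We pair nearby components of $P$ and $P'$ and look for a region on which each pair can be seen alone. A union bound over pairwise tests needs $c\ge\sqrt{2\log K}$ to leading order, so a different construction is required.

**Initial stage.** For unit variances, an average of posterior means estimates the center of an observation with error less than $\sqrt2c$. Up to a negligible event, it fails only when the noise lies in one fixed half-space. A ball of radius slightly below $\sqrt2c$ contains at most $c^2$ centers. This gives each component a *core*, and few cores cover any one point.

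**Refinement.** Gaussian isoperimetry and pairwise tests turn the cores into nearly exclusive regions, for arbitrary variances and for both mixtures at once. Each pair then retains the part of its signed mass that lies in its half-spaces. The smallest possible fraction is $\psi$. Perturbed regular simplices attain it.

## 3 Numerical Examples

**Limiting constant.** Formula (4) gives these rounded values.

| $s=\sqrt2(c-\sqrt{\log K})$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $\psi(s)$ | 0.035 | 0.23 | 0.64 | 0.93 | 0.99 |

In the limit, almost the whole transition occurs while $c$ increases by less than 3.

**Finite separation.** Take $a=0.2$ and $b=1.05$ in Proposition 6. For $K=2$ and $c=4$ it gives $d_{lab}\le1.3\,TV$. For $K=10$ and $c=6$ it gives $d_{lab}\le1.01\,TV$. Both bounds hold in every dimension and for all weights.

## 4 Discussion

**Comparison with robust identifiability results.** The closest results are [1] and the identifiability theorem of [2, Section 5]. The latter assumes bounded parameters and a separation that grows with the inverse of the smallest weight. Kwon and Caramanis [3] locate the means from a total variation bound and obtain near-optimal sample complexity. Their separation has a large leading constant and depends on ratios of weights and of variances. Zhou et al. [4] prove local identifiability of over-parameterized fits at logarithmic separation. To our knowledge, the sharp leading constant, the bounded transition window and the limit $\psi$ are new, as is the uniformity over all weights and variances at this separation.

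**Results on related problems.** Local linear bounds with unspecified constants go back to Ho and Nguyen [5]. Nguyen, Le, Rinaldo and Ho [6, 7] track how linear bounds in Hellinger or $L^2$ distance deteriorate as the separation tends to zero. Their constants depend on $K$ and on a compact parameter set. The results of [8, 9] allow general covariances, with error a $K$-dependent power of $\epsilon$. Theorem 4 does not cover these regimes, since it requires both mixtures to be spherical and separated.

**Sources of the methods.** The estimator in Lemma 9 is a variant of the progressive mixture rule of Barron, Catoni and Yang (see [10]). Its analysis starts from the likelihood identity behind Duncan's theorem [11]. The cyclic shifts and the half-space conclusion are added here. The list-size estimate is the Euclidean Johnson bound. Isoperimetric methods for decoding are due to Tillich and Zémor [12], and [13, 14] use such methods to pass from lists to unique decoding on discrete channels. The truncation in Appendix A.6 is standard for the random energy model [15].

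## A Proof of Main Results

The standard facts (F1)–(F5) are stated in Appendix B.

### A.1 Proof of Proposition 3

Since $\mathbb E|Z-a|\ge\max\{|a|,1/2\}$, the ratio in (2) is a distribution function in $s$ with density at most $(1+2|s|)\varphi(s)$. This gives continuity, monotonicity and the limit at $+\infty$. The ratio is positive and continuous in $a$, and it tends to $\Phi(s)$ as $|a|\to\infty$. Hence $\psi(s)>0$.

Write $q=\Phi(s)$ and $p=1-q$. We claim that $\varphi(s)\ge4\varphi(0)pq$. The difference of the two sides is even and vanishes at $0$ and $\infty$. Its derivative is $\varphi(s)[4\varphi(0)(2\Phi(s)-1)-s]$. On $(0,\infty)$ the bracket is concave, first positive and then negative, which proves the claim.

Take $a=\mathbb E[Z\mid Z\le s]=-\varphi(s)/q$. By (F4) and the claim,
$$\mathbb E[|Z-a|;Z\le s]\le2\varphi(0)q,\qquad\mathbb E[|Z-a|;Z>s]=\varphi(s)/q\ge4\varphi(0)p.$$
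So $\psi(s)\le q/(q+2p)$, which is (3).

For $a\ge s$, the ratio in (2) is a positive affine function divided by a convex one, so it is quasi-concave. Its infimum there is approached at $a=s$ or $a=\infty$. Since the limits at $\pm\infty$ agree, it suffices to consider $a=-x\le s$. One minus the ratio is then
$$\frac{\varphi(s)+xp}{2\varphi(x)+x(2\Phi(x)-1)},$$
whose derivative has the sign of $2p\varphi(x)-\varphi(s)(2\Phi(x)-1)$. The function $(\Phi-1/2)/\varphi$ is increasing, so the maximum is at the solution of the equation in (4), which exceeds $-s$. Substitution gives (4). ∎

### A.2 Technical Tools: Pairs of Gaussians

Let $g=N(\mu,\sigma^2I_d)$ and $g'=N(\mu',\sigma'^2I_d)$. Put $x=\|\mu-\mu'\|/(\sigma+\sigma')$ and $u=|\log(\sigma'/\sigma)|$. Their *affinity* is
$$\int\sqrt{gg'}=(\cosh u)^{-d/2}\exp\Big(-\frac{\|\mu-\mu'\|^2}{4(\sigma^2+\sigma'^2)}\Big).\tag{5}$$
It bounds both $g(\{g\le g'\})$ and $g'(\{g'\le g\})$. Since $\log\cosh u\le u^2/2$, it also gives
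$$TV(g,g')^2\le\|\sqrt g-\sqrt{g'}\|_2^2\le du^2/2+x^2.\tag{6}$$

**Lemma 7.** *Let $\tau=TV(g,g')$ and $\nu=\alpha g-\beta g'$ with $\alpha,\beta\ge0$.*

*(a) $2\Phi(x)-1\le\tau$, $\ x^2\le3\tau^2/(1-\tau^2)$, and $du^2\le18\tau^2/(1-\tau^2)$.*

*(b) Both $|\alpha-\beta|$ and $\tau\max\{\alpha,\beta\}$ are at most $\max\{\|\nu^+\|_1,\|\nu^-\|_1\}$.*

*(c) If $g(E),g'(E)\le\eta$, then $|\nu|(E)\le9\sqrt\eta\,\|\nu\|_1$.*

*(d) If $\tau\le1-\zeta$ and $d$ is large in terms of $\zeta>0$, then $g'(E)\le C_\zeta\sqrt{g(E)}$ for all $E$.*

*Proof.* (a) We use an observation from [16]. If $\Pr(t-l<W\le t)\le\tau$ for all $t$, then
$$l^2(1-\tau^2)\le12\tau^2\operatorname{Var}W.\tag{7}$$
Indeed, adding an independent uniform variable on $[0,l]$ to $W$ gives a density at most $\tau/l$, and hence a variance at least $l^2/(12\tau^2)$.

The hyperplane at distances $x\sigma$ and $x\sigma'$ from the two means gives $2\Phi(x)-1\le\tau$, as in [1]. The bound on $x^2$ is (7) with $W\sim N(0,1)$ and $l=2x$.

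For the last bound assume $\sigma\le\sigma'$, and let $W=\log\|Z\|$ with $Z\sim N(0,I_d)$. Testing on balls centered at $\mu$ and using (F2) gives $\Pr(t-u<W\le t)\le\tau$. Apply (7) with $\operatorname{Var}W=\frac14\sum_{j\ge0}(j+d/2)^{-2}\le3/(2d)$.

(b) If $\alpha\ge\beta$, then $\|\nu^+\|_1\ge\int\nu=\alpha-\beta$ and $\|\nu^+\|_1\ge\alpha\int(g-g')^+=\alpha\tau$. The other case is symmetric.

(c) Put $H=\|\sqrt g-\sqrt{g'}\|_2$. By (6) and (a), $H^2(1-\tau^2)\le12\tau^2$. As $H^2\le2$, we get $H\le4\tau$. Cauchy–Schwarz then gives $\int_E|g-g'|\le8\tau\sqrt\eta$. Now write $\nu=(\alpha-\beta)g+\beta(g-g')$ and use (b).

(d) Scale so that $\sigma=1$, and put $v=\sigma'^2$. By (a), $|v-1|=O_\zeta(d^{-1/2})$ and $\|\mu-\mu'\|=O_\zeta(1)$. Therefore
$$\int g'^2/g=(1-(v-1)^2)^{-d/2}\exp\big(\|\mu-\mu'\|^2/(2-v)\big)=O_\zeta(1),$$
and Cauchy–Schwarz applies. ∎

An *$s$-half-space of $g$* is a set $\{y:\langle\mathbf e,y-\mu\rangle\le s\sigma\}$ with $\|\mathbf e\|=1$. Its $g$-measure is $\Phi(s)$.

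**Lemma 8.** *Suppose $\sigma=\sigma'$. Let $H,H'$ be $s$-half-spaces of $g,g'$ respectively, and let $\nu=\alpha g-\beta g'$ with $\alpha,\beta\ge0$. Then $|\nu|(H\cup H')\ge\psi(s)\|\nu\|_1$.*

*Proof.* We may take $g=N(0,I)$ and $g'=N(bv,I)$ with $\|v\|=1$ and $b\ge0$. Let $\mathbf e,\mathbf e'$ be the normals of $H,H'$. If $b\alpha\beta=0$, the claim follows from $\psi\le\Phi$. Otherwise $\nu=\alpha(1-e^{b(X-a)})g$ for some $a$, where $X=\langle v,y\rangle$. Let $k(X)=g(H\mid X)$. We use the fact that two functions of $X$ that are monotone in the same direction have nonnegative covariance.

Suppose $\langle\mathbf e,v\rangle\le0$. Both $k(X)$ and the positive function $(e^{b(X-a)}-1)/(X-a)$ are nondecreasing. Taking their covariance under the law proportional to $|X-a|g$ gives
$$\frac{|\nu|(H)}{\|\nu\|_1}\ge\frac{\mathbb E_g[|X-a|;H]}{\mathbb E_g|X-a|}.$$
Given the projection of $y$ onto $\mathbf e^\perp$, the variable $X-a$ is affine in the standard normal $\langle\mathbf e,y\rangle$. So the right side is at least $\psi(s)$ by (2). The case $\langle\mathbf e',v\rangle\ge0$ is symmetric.

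In the remaining case, $k$ and $\nu^+/g$ are both nonincreasing in $X$, so $\nu^+(H)\ge\Phi(s)\|\nu^+\|_1$. Symmetrically, $\nu^-(H')\ge\Phi(s)\|\nu^-\|_1$. Add the two inequalities. ∎

*Proof of Corollary 5.* An optimal matching writes $P-P'$ as a sum of signed measures, one for each matched pair or unmatched component. The total mass is zero, so the positive parts and the negative parts each have total mass $d_{lab}\le\Delta$. Apply Lemma 7(b) and then (a). ∎

*Proof of Proposition 6.* Let $A_i$ be the set of $y$ with $\langle y-\mu_i,\mu_j-\mu_i\rangle\le c\sigma_i\|\mu_j-\mu_i\|$ for all $j\ne i$. Separation makes these sets disjoint. Both $P_i(A_i^c)$ and $P_i'(A_i^c)$ are at most $(K-1)\Phi(-(c-a)/b)$. With $\nu_i=\pi_iP_i-\pi_i'P_i'$, integrating over the sets $A_i$ gives
$$\|P-P'\|_1\ge\sum_i\big(\|\nu_i\|_1-2|\nu_i|(A_i^c)\big).$$
Apply Lemma 7(c). ∎

### A.3 Initialization: Equal Variances

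In Sections A.3–A.5, $s\in\mathbb R$ is fixed and $c\to\infty$. Put
$$r=\sqrt2c,\qquad K_s=e^{(r-s)^2/2}=e^{c^2+O(c)},\qquad\omega=c^{-2/3},\qquad\theta=e^{-c^{3/2}}.$$
Error terms may depend on $s$. They are uniform in the dimension, the mixtures and the components.

**Lemma 9.** *Let $\mu_1,\dots,\mu_k\in\mathbb R^d$ with $k\le K_s$, and let $r'=r-r^{-1/4}$. There are a randomized estimator $\hat m$ and unit vectors $\mathbf e_i$ such that, for each $i$ and $Z\sim N(0,I_d)$,*
$$\Pr\big(\|\hat m(\mu_i+Z)-\mu_i\|\ge r',\ \langle\mathbf e_i,Z\rangle\le s\big)=o(1).$$

*Proof.* **The estimator.** Given $Y$, draw an independent Brownian bridge $W$ and put $Y_t=tY+W_t$ for $t\in[0,1]$. Let $n=\lceil\log r\rceil$. For $p=0,\dots,n-1$, let $Y^p$ be the path obtained by reading the increments of $(Y_t)$ cyclically from time $p/n$. Let $m_t^p$ be the average of the $\mu_j$ with weights proportional to $\exp(\langle\mu_j,Y_t^p\rangle-t\|\mu_j\|^2/2)$. Define
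$$\hat m=\frac1n\sum_p\int_0^1m_t^p\,dt.$$

Fix $i$ and let $Y=\mu_i+Z$. Then $Y_t^p=t\mu_i+B_t^p$, where each $B^p$ is a standard Brownian motion with $B_1^p=Z$. Put $v_t^p=m_t^p-\mu_i$ and $\bar v=\hat m-\mu_i$. In the filtration of $B^p$, define
$$M_t^p=\int_0^t\langle v^p,dB^p\rangle,\qquad Q_t^p=\int_0^t\|v^p\|^2.$$

**A likelihood inequality.** The process
$$L_t=\sum_j\exp\big(\langle\mu_j-\mu_i,B_t^p\rangle-t\|\mu_j-\mu_i\|^2/2\big)$$
satisfies $L_0=k$, $L_t\ge1$ and $dL_t=L_t\,dM_t^p$. By Itô's formula,
$$M_t^p\ge Q_t^p/2-(r-s)^2/2\qquad(0\le t\le1).\tag{8}$$
If $Q^p$ reaches $r^2+r^{5/4}$, then $M^p\ge r^{5/4}/3$ at that time. By (F5), this has probability $O(r^{-1/2})$ for each $p$. It therefore suffices to study the event
$$F=\{\|\bar v\|\ge r'\}\cap\{Q_1^p\le r^2+r^{5/4}\text{ for all }p\}.$$

**On $F$ the error is almost deterministic.** On $F$ we have
$$0\le\frac1n\sum_p\int_0^1\|v_t^p-\bar v\|^2dt=\frac1n\sum_pQ_1^p-\|\bar v\|^2\le2r^{5/4}.\tag{9}$$
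Put $\rho=r^{2/3}$ and $U_p=n\int_0^{1/n}v_t^p\,dt$. Since $2n^2r^{5/4}\le\rho^2$ for large $r$, inequality (9) and Jensen's inequality give, for every $p$,
$$\|U_p-\bar v\|\le\rho,\qquad\int_0^1\|v_t^p-\bar v\|^2dt\le\rho^2.$$

The $U_p$ are i.i.d., because they are the same function of Brownian increments on disjoint intervals. The deterministic set
$$G=\{v:\Pr(\|U_0-v\|\le2\rho)>1/2\}$$
has diameter at most $4\rho$. On $F$ every $U_p$ lies within $2\rho$ of $U_0$. Conditioning on $U_0$ gives $\Pr(F,\ U_0\notin G)\le2^{1-n}=o(1)$.

Let $F'=F\cap\{U_0\in G\}$. If $F'$ is empty, any $\mathbf e_i$ works. Otherwise fix $v^*\in G$. On $F'$,
$$\|\bar v-v^*\|\le5\rho,\qquad\int_0^1\|v_t^p-v^*\|^2dt\le36\rho^2\quad\text{for all }p.$$
In particular, $\|v^*\|=r+O(\rho)$.

**The half-space.** Apply (F5) to $\int\langle v^p-v^*,dB^p\rangle$. Outside an event of probability $36n\rho^2/r^{3/2}=o(1)$, we have $|M_1^p-\langle v^*,Z\rangle|\le r^{3/4}$ for all $p$ on $F'$. By (9), some $p$ has $Q_1^p\ge r'^2$. For that $p$, (8) yields
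$$\langle v^*,Z\rangle\ge rs-3r^{3/4}.$$
With $\mathbf e_i=v^*/\|v^*\|$, this says $\langle\mathbf e_i,Z\rangle\ge s-o(1)$. A standard normal lies in $[s-o(1),s]$ with probability $o(1)$, which finishes the proof. ∎

**Lemma 10.** *Let $g_i=N(\mu_i,I_d)$ for $i\le k\le K_s$, with means more than $2c$ apart. There are sets $D_i$ and $s$-half-spaces $H_i$ of $g_i$ such that $g_i(H_i\setminus D_i)=o(1)$, and every point lies in the $\omega$-neighborhoods of at most $3c^4$ of the $D_i$.*

*Proof.* Suppose $L$ of the means lie in a ball of squared radius $r^2-2$. Summing their squared pairwise distances gives $2r^2L(L-1)\le2L^2(r^2-2)$. Hence $L\le c^2$.

Put $\lambda=\sqrt{1+\omega^2}$ and apply Lemma 9 to the points $\mu_i/\lambda$. For large $c$ we have $\lambda^2r'^2\le r^2-2$. So the functions
$$f_i(y)=\Pr\big(\|\hat m(y/\lambda)-\mu_i/\lambda\|<r'\big)$$
sum to at most $c^2$. With an independent standard Gaussian $Z'$, define
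$$F_i(y)=\mathbb Ef_i(y+\omega Z'),\qquad D_i=\{F_i\ge1/c\},\qquad H_i=\{y:\langle\mathbf e_i,y-\mu_i\rangle\le s\}.$$

The vector $(Z+\omega Z')/\lambda$ is standard Gaussian, and its $\mathbf e_i$-coordinate differs from that of $Z$ by $o(1)$ in probability. Lemma 9 therefore gives $\int_{H_i}(1-F_i)g_i=o(1)$. Hence $g_i(H_i\setminus D_i)=o(1)$.

If $\|y-y'\|\le\omega$, a change of measure and Cauchy–Schwarz give
$$F_i(y)^2\le e^{\|y-y'\|^2/\omega^2}F_i(y')\le3F_i(y').$$
Thus $F_i\ge1/(3c^2)$ on the $\omega$-neighborhood of $D_i$. Since $\sum_iF_i\le c^2$, the last claim follows. ∎

### A.4 Refinement: Two Mixtures with Arbitrary Variances

Let $P,P'\in\mathcal M_d(K,c)$ with $K\le K_s$, and let $\mathcal G$ be the disjoint union of their sets of components. Write $g\sim h$ if
$$\|\mu_g-\mu_h\|\le c\min\{\sigma_g,\sigma_h\}.$$
By separation, no component is related to two components of the same mixture. So $\sim$ is an equivalence relation. Its classes, called *blocks*, are singletons or pairs with one member from each mixture.

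**Proposition 11.** *There are sets $A_g$, $g\in\mathcal G$, and a union of blocks $\mathcal S\subseteq\mathcal G$, whose members we call safe, with the following properties.*

*(i) If $g$ is safe, then $g(A_g^c)=o(1)$. Otherwise $g(H_g\setminus A_g)=o(1)$ for an $s$-half-space $H_g$ of $g$.*

*(ii) For every $g$, we have $g(\bigcup_hA_h)=o(1)$. The union is over all $h\not\sim g$, except that for unsafe $g$ it omits the safe components of the other mixture.*

*If $d\le c^2/2$, then $\mathcal S=\mathcal G$ and no bound on $K$ is needed.*

*Proof when $d\le c^2/2$.* Let $D_g\subset B_g$ be the balls about $\mu_g$ of radii $(\sqrt d+\sqrt c)\sigma_g$ and $c\sigma_g$. By (F3), $g(D_g^c)=o(1)$. Put
$$A_g=D_g\setminus\bigcup\{D_h:h\not\sim g,\ \sigma_h\le\sigma_g\}.$$
For each $h$ in this union, $\mu_g\notin B_h$, so Lemma 14 gives $g(D_h)\le o(1)\,g(B_h)$. The balls $B_h$ of one mixture are disjoint, so $\sum_hg(B_h)\le2$. This proves (i). Sets $A_g,A_h$ from different blocks are disjoint, so (ii) follows. ∎

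For the rest of this section assume $d>c^2/2$. Call $g,h$ *comparable* if $u=|\log(\sigma_g/\sigma_h)|$ satisfies $\cosh u\le e^{4c^2/d}$. Comparable components satisfy
$$e^u\le\Lambda:=2e^8,\qquad u=O(c/\sqrt d).\tag{10}$$
By (5), all other pairs have affinity at most $e^{-2c^2}$. Also by (5), with $\gamma=1/(8\Lambda^2)$,
$$\int\sqrt{gh}\le e^{-\gamma c^2}\qquad\text{whenever }g\not\sim h.\tag{11}$$

**Lemma 12.** *For any $\mathcal F\subseteq\mathcal G$ there are cores $D_h$, $h\in\mathcal F$, with the following properties for large $c$.*

*(a) $h(H_h\setminus D_h)=o(1)$ for an $s$-half-space $H_h$ of $h$. If $|\mathcal F|\le\theta K_s$, then even $h(D_h^c)=o(1)$.*

*(b) $\sum_hg(D_h)\le c^7$ for every $g\in\mathcal G$.*

*(c) If $g\in\mathcal G$ and the sets $E_h\subseteq D_h$ all satisfy $g(E_h)\le\theta$, then $\sum_hg(E_h)\le1/c$.*

*Proof.* Round $\log\sigma_h$ down to a multiple of $1/(c\sqrt d)$, and call the resulting standard deviation $\bar\sigma_h$. By (6), this moves $h$ by at most $1/c$ in total variation. Group $\mathcal F$ by mixture and by $\bar\sigma_h$. Within a group the means are more than $2c\bar\sigma_h$ apart, so Lemma 10 applies after scaling.

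Let $D_h$ be the resulting set, intersected with $\{h>g\}$ for every $g\in\mathcal G$ not comparable to $h$. The intersections cost at most $2Ke^{-2c^2}=o(1)$ in $h$-measure. Moving the boundary of the half-space from $s\bar\sigma_h$ to $s\sigma_h$ also costs $o(1)$. This proves the first part of (a).

Fix $g$. Components not comparable to $g$ contribute at most $2Ke^{-2c^2}$ to the sums in (b) and (c). By (10), the remaining components lie in $O(c^2)$ groups and have $\bar\sigma_h\ge\sigma_g/(2\Lambda)$. Put $\omega'=\omega/(2\Lambda)$, and let $E^+$ denote the $\omega'\sigma_g$-neighborhood of $E$. Lemma 10 gives
$$\sum_{h\text{ comparable to }g}g(D_h^+)=O(c^6),$$
which proves (b).

If $0<g(E_h)=\Phi(-t)\le\theta$, then $t\ge c^{3/4}$. By (F1),
$$g(E_h^+)\ge\int_t^\infty\varphi(z-\omega')\,dz\ge e^{\omega't-\omega'^2/2}\,g(E_h).$$
So the comparable components contribute $O\big(c^6\exp(-c^{1/12}/(2\Lambda))\big)$ to the sum in (c). This proves (c).

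Finally, suppose $|\mathcal F|\le\theta K_s$. For every fixed $s'$ we have $\theta K_s\le K_{s'}$ when $c$ is large. Using $s'$ in the construction gives $h(D_h^c)\le\Phi(-s')+o(1)$, with (b) and (c) unchanged. Let $s'\to\infty$ sufficiently slowly. ∎

**Lemma 13.** *For distinct components $g,h$ of the same mixture and large $c$, there is a set $T_{hg}$ with $h(T_{hg}^c)\le e^{-1.1c^2}$ and $g(T_{hg})\le\theta$.*

*Proof.* If $g,h$ are not comparable, take $\{h>g\}$. Otherwise take $T_{hg}=\{g/h\le e^{1.1c^2}\}$. The first bound is Markov's inequality.

Put $x=\sigma_g/\sigma_h$ and $m=(\mu_g-\mu_h)/\sigma_h$, so that $\|m\|>c(1+x)$. At the point $\mu_g+\sigma_gZ$,
$$\log\frac gh=\frac d2(x^2-1-2\log x)+\frac{\|m\|^2}2+x\langle m,Z\rangle+\frac{x^2-1}2(\|Z\|^2-d).$$
We use the normal tail bound, (F3) and (10). Outside an event of probability $3e^{-2c^{3/2}}\le\theta$, the third term is at least $-2xc^{3/4}\|m\|\ge-2c^{-1/4}\|m\|^2$, and the fourth is $O(c^{7/4})$. Since $d>c^2/2$, we then have
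$$c^{-2}\log(g/h)\ge\tfrac14(x^2-1-2\log x)+\tfrac12(1+x)^2-o(1).$$
This function of $x$ is convex. Its minimum, at $x=1/3$, is $\frac23+\frac12\log3>1.2$. The second bound follows. ∎

*Proof of Proposition 11 when $d>c^2/2$.* Take the cores $D_h$ of Lemma 12 for $\mathcal F=\mathcal G$. Call $h$ a *hub* if $g(D_h)>\theta$ for more than $\theta^{-3}$ components $g$. By Lemma 12(b), there are at most $2Kc^7\theta^2$ hubs.

Let $\mathcal S$ be the union of the blocks that contain a hub. Then $|\mathcal S|\le4Kc^7\theta^2\le\theta K_s$. A second application of Lemma 12, with $\mathcal F=\mathcal S$, gives cores $D_h'$ with $h(D_h')=1-o(1)$.

**Unsafe components.** For $h\notin\mathcal S$, obtain $A_h$ by intersecting $D_h$ with $\{h>g\}$ for every $g\not\sim h$ such that $g(D_h)>\theta$. By (11), this costs at most $\theta^{-3}e^{-\gamma c^2}=o(1)$ in $h$-measure, so (i) holds. Moreover, $g(A_h)\le\theta$ for every $g\not\sim h$. By Lemma 12(c), the unsafe $h$ contribute $o(1)$ to (ii), for every $g$.

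**Safe components.** For $h\in\mathcal S$, obtain $A_h$ from $D_h'$ in three steps.

1. Remove $D_g'$ for every safe $g\not\sim h$ with $h(D_g')\le\theta$.
2. Intersect with $\{h>g\}$ for every safe $g\not\sim h$ with $h(D_g')>\theta$.
3. Intersect with $T_{hg}$ for every other component $g$ of the mixture containing $h$.

By Lemmas 12 and 13 and (11), these steps cost at most $1/c$, $c^7\theta^{-1}e^{-\gamma c^2}$ and $Ke^{-1.1c^2}$ in $h$-measure. All three are $o(1)$, so (i) holds.

Steps 1 and 2 make $A_g$ and $A_h$ disjoint for safe $g\not\sim h$. This completes (ii) for safe $g$. For unsafe $g$, step 3 gives $g(A_h)\le\theta$ for every safe $h$ in the same mixture, and Lemma 12(c) completes (ii). ∎

### A.5 Lower Bound on the Stability Constant

Keep the setting of Section A.4 and write $\psi=\psi(s)$. For a block $J$, let $\nu_J$ be its contribution to $P-P'$. The blocks define a partial matching, so $\sum_J\|\nu_J\|_1\ge2d_{lab}(P,P')$.

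Put $A_J=\bigcup_{g\in J}A_g$. For safe $J$, let $O_J$ be the union of $A_{J'}$ over all other blocks. For unsafe $J$, let it be the union over the other unsafe blocks. The sets $A_J\setminus O_J$ are pairwise disjoint. Proposition 11(ii) and Lemma 7(c) give
$$|\nu_J|(O_J)=o(1)\|\nu_J\|_1.$$

Define a function $f$ on $A_J\setminus O_J$ by $f=\operatorname{sign}\nu_J$ if $J$ is unsafe, and by $f=\psi\operatorname{sign}\nu_J$ if $J$ is safe. Set $f=0$ elsewhere. Fix $0<\zeta\le1/4$. We claim that every block satisfies
$$\int f\nu_J\ge(\psi-4\zeta-o(1))\|\nu_J\|_1.\tag{12}$$

For safe $J$, Proposition 11(i) and Lemma 7(c) give $|\nu_J|(A_J^c)=o(1)\|\nu_J\|_1$, and (12) follows.

Now let $J$ be unsafe, so that $d>c^2/2$. Write $\nu=\nu_J$ and $U=\bigcup_{h\in\mathcal S}A_h$. Then
$$\int f\nu\ge|\nu|(A_J)-\psi\,|\nu|(U\setminus A_J)-o(1)\|\nu\|_1.\tag{13}$$

**Case 1: $J$ is a singleton, or a pair at total variation distance greater than $1-\zeta$.** Let $w$ be the sum of the weights in $J$. Then $\|\nu\|_1\ge(1-2\zeta)w$, and Proposition 11(i) gives $|\nu|(A_J^c)\le(\Phi(-s)+o(1))w$. By (13),
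$$\frac{\int f\nu}{\|\nu\|_1}\ge1-\frac{(1+\psi)\Phi(-s)}{1-2\zeta}-o(1).$$
The upper bound in (3) says exactly that $(1+\psi)\Phi(-s)\le1-\psi$. This proves (12).

**Case 2: $J=\{g,g'\}$ with $\tau=TV(g,g')\le1-\zeta$.** Write $\nu=\alpha g-\beta g'$. By Lemma 7(d) and (c), a set of measure $o(1)$ under either $g$ or $g'$ has $|\nu|$-measure $o(1)\|\nu\|_1$. Call such sets, and unions of boundedly many of them, negligible.

By Proposition 11(ii), the part of $U$ coming from $P$ has $g$-measure $o(1)$, and the part coming from $P'$ has $g'$-measure $o(1)$. So $U$ is negligible.

Let $\mathbf e,\mathbf e'$ be the normals of $H=H_g$ and $H_{g'}$, and put $H'=\{y:\langle\mathbf e',y-\mu_{g'}\rangle\le s\sigma_g\}$. By Lemma 7(a),
$$u=|\log(\sigma_{g'}/\sigma_g)|=O_\zeta(\tau/\sqrt d)=o(1).$$
Thus $H'\setminus H_{g'}$ is negligible. By Proposition 11(i), so is $(H\cup H')\setminus A_J$.

Choose a plane $V$ containing $\mathbf e$ and $\mathbf e'$. Let $\tilde g$ be $g'$ with its variance along $V$ changed to $\sigma_g^2$, and put $\tilde\nu=\alpha g-\beta\tilde g$. By (6) in dimension two and Lemma 7(b),
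$$\|\nu-\tilde\nu\|_1\le2\beta u=o(1)\|\nu\|_1.$$
On each translate of $V$, the density $\tilde\nu$ is a weighted difference of two Gaussians of equal variance, and $H,H'$ are $s$-half-spaces of these Gaussians. Lemma 8 and Fubini's theorem give $|\tilde\nu|(H\cup H')\ge\psi\|\tilde\nu\|_1$. Hence $|\nu|(A_J)\ge(\psi-o(1))\|\nu\|_1$, and (13) gives (12).

Since $|f|\le1$, summing (12) gives $TV\ge(\psi-4\zeta-o(1))d_{lab}$. As $\zeta$ is arbitrary,
$$\liminf_{c\to\infty}\ \inf_{K\le K_s}\kappa(K,c)\ge\psi(s).\tag{14}$$

If $d\le c^2/2$, every block is safe, whatever $K$ is. Replacing the factor $\psi$ by $1$ in the definition of $f$ gives $TV\ge(1-o(1))d_{lab}$. This proves Theorem 4(b).

### A.6 Matching Examples and Proof of Theorem 4(a)

Fix $s,a\in\mathbb R$ and let $K\to\infty$. In this section put
$$r=\sqrt{2\log K}+s,\qquad n=\lfloor K/2\rfloor,\qquad t=\sqrt{2\log n}-(\log n)^{-1/4}.$$
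Then $t-r\to-s$ and $e^{t^2/2}=o(n)$.

Let $b>0$ tend to zero at any rate. Choose $\alpha+\beta=1$ with $\beta/\alpha=e^{ab+b^2/2}$, so that
$$\nu(z):=\alpha\varphi(z)-\beta\varphi(z-b)=\alpha\varphi(z)(1-e^{b(z+a)}).$$
With $\mathbf e_i$ the standard basis of $\mathbb R^{2n}$, let $g_i=N(r\mathbf e_i,I)$ and $g_i'=N((r+b)\mathbf e_i,I)$. Define
$$P=\frac1n\sum_{i\le n}(\alpha g_i+\beta g_{n+i}'),\qquad P'=\frac1n\sum_{i\le n}(\beta g_i'+\alpha g_{n+i}).$$
Both mixtures are $c$-separated for every $c<r/\sqrt2$. In (1), components on the same axis have overlap $(1/2-o(1))/n$, and all other pairs have overlap $o(1/n)$. Matching by axis is therefore optimal, and $d_{lab}(P,P')=\|\nu\|_1\asymp b$.

Relative to $N(0,I)$, the density of $P-P'$ is $n^{-1}\sum_{i\le n}(F(y_i)-F(y_{n+i}))$, where
$$F(y)=\nu(y-r)/\varphi(y)=\alpha e^{ry-r^2/2}(1-e^{b(y-r+a)}).$$
For $y\le t$,
$$|F(y)|\le O(b)\,(1+t-y)e^{-r(t-y)}e^{t^2/2}=O(be^{t^2/2}).$$
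Since $\mathbb E|F(Z)|=\|\nu\|_1$, it follows that $\mathbb E[F(Z)^2;Z\le t]=o(n)\|\nu\|_1^2$.

Split $F$ at $t$. Bound the upper part by the triangle inequality. The means of the lower part cancel, so it is bounded by its standard deviation. This gives
$$TV(P,P')\le\int_{t-r}^\infty|\nu|+o(1)\|\nu\|_1.\tag{15}$$
As $b\to0$, $|\nu(z)|/(\alpha b)\to|z+a|\varphi(z)$ in $L^1$. Therefore
$$\limsup\frac{TV(P,P')}{d_{lab}(P,P')}\le\frac{\mathbb E[|Z+a|;Z>-s]}{\mathbb E|Z+a|}.$$
Replacing $Z$ by $-Z$ and optimizing over $a$, we obtain
$$\limsup_{K\to\infty}\ \sup_{c<\sqrt{\log K}+s/\sqrt2}\kappa(K,c)\le\psi(s).\tag{16}$$

For $P=n^{-1}\sum_{i\le n}g_i$ and $P'=n^{-1}\sum_{i\le n}g_{n+i}$, the same truncation gives (15) with $\nu=\varphi$. Here $TV\le\Phi(s)+o(1)$ and $d_{lab}\to1$. Letting $s\to-\infty$ slowly proves the last claim of the second remark in Section 2.3.

Finally, take any sequence $(K,c)$ with $\max\{K,c\}\to\infty$. Pass to a subsequence on which $\sqrt2(c-\sqrt{\log K})\to s^*\in[-\infty,\infty]$.

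- For every real $s<s^*$, we have $c\to\infty$ and eventually $K\le K_s$. By (14), $\liminf\kappa\ge\psi(s)$.
- For every real $s>s^*$, we have $K\to\infty$. By (16), $\limsup\kappa\le\psi(s)$.

Since $0\le\kappa\le1$ and $\psi$ is continuous with limits $0$ and $1$, we conclude that $\kappa\to\psi(s^*)$. This proves Theorem 4(a). ∎

## B Auxiliary Lemmas

We used the following standard facts, in which $g=N(\mu,\sigma^2I_d)$ and $Z\sim N(0,I_d)$.

- **(F1)** The $t\sigma$-neighborhood of a Borel set $E$ has $g$-measure at least $\Phi(\Phi^{-1}(g(E))+t)$ [17].
- **(F2)** The $g$-measure of a ball of fixed radius decreases with the distance from its center to $\mu$.
- **(F3)** $\Pr(|\,\|Z\|-\sqrt d\,|>1+t)\le2e^{-t^2/2}$ for $t\ge0$.
- **(F4)** If the density of a real random variable $X$ is $\varphi$ times a log-concave function, then $\mathbb E|X-\mathbb EX|\le2\varphi(0)$ [18, Theorem 5.1].
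- **(F5)** A continuous martingale $M$ with $M_0=0$ and quadratic variation $Q$ satisfies $\Pr(\exists t:|M_t|\ge x,\ Q_t\le q)\le q/x^2$. This is Doob's inequality after stopping.

**Lemma 14.** *Let $d\le c^2/2$, and let $D\subset B$ be concentric balls in $\mathbb R^d$ whose radii have ratio $R=(\sqrt d+\sqrt c)/c$. If the mean of a spherical Gaussian $g$ lies outside $B$, then $g(D)\le O(c^{-1/2})\,g(B)$ as $c\to\infty$, with an absolute implied constant.*

*Proof.* Scale so that $B$ is the unit ball about the origin. For large $c$, $R\le3/4$. Let $\mu$ be the mean of $g$, and put $z=\mu/\|\mu\|$.

Suppose $d\le c$, so that $R\le2/\sqrt c$. The balls $D+2jRz$, for integers $0\le j\le(1-R)/(2R)$, lie in $B$ and have disjoint interiors. By (F2), each has $g$-measure at least $g(D)$. Hence $g(D)\le\frac{2R}{1-R}g(B)$.

Suppose $d>c$. For $y\in D$, put $Ty=y+w$ with $w=y/100+z/8$. Then $\|w\|\le0.1325$ and $\langle w,\mu\rangle\ge0.1175$. So $Ty\in B$, and
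$$\|Ty-\mu\|^2-\|y-\mu\|^2\le0.1325\,(1.5+0.1325)-0.235<0.$$
Thus $g(Ty)\ge g(y)$ on $D$. The map $T$ has Jacobian $1.01^d$, so $g(D)\le1.01^{-d}g(B)\le1.01^{-c}g(B)$. ∎
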